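# A short proof of the exact rate in density support estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\hat S_n$ be the union of the balls of radius $r_n$ around $n$ independent observations from a density $f$ on $\mathbb R^d$. Suppose that the support of $f$ is compact with smooth boundary, that $f$ is positive with bounded Hessian in its interior, and that $f$ vanishes to order $k\in\{1,2\}$ at the boundary. For $nr_n^d\to\infty$ and $nr_n^{d+k}\to0$, Biau, Cadre and Pelletier (2008) found the limit of $(nr_n^d)^{1/k}$ times the expected weighted volume of the symmetric difference between $\hat S_n$ and the support. We prove their theorem, for both values of $k$ at once, with a single application of dominated convergence and no auxiliary lemma. Three of their hypotheses turn out to be unnecessary.

*Index Terms* — Support estimation, Union of balls, Exact rate of convergence, Dominated convergence.

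*AMS Classification:* 62G05, 62G20.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent random vectors of $\mathbb R^d$ with density $f$, and let $S_f$ be the closure of $\{f>0\}$. Devroye and Wise (1980) studied the estimator of $S_f$ given by
$$\hat S_n=\bigcup_{i=1}^n\mathcal B(X_i,r_n),$$
where $\mathcal B(x,r)$ is the closed ball with center $x$ and radius $r>0$. For a weight function $g\ge0$, its error is measured by
$$d_g(\hat S_n,S_f)=\int_{\hat S_n\Delta S_f}g(x)\,dx .$$
The weight $g\equiv1$ gives the volume of the symmetric difference, and $g=f$ gives the probability that a new observation falls outside $\hat S_n$.

Densities that decrease to zero at the edge of their support have been studied from several angles [see Härdle, Park and Tsybakov (1995) and Patschkowski and Rohde (2016) for minimax rates, Cuevas and Fraiman (1997) for plug-in estimators, and Vu, Bachoc and Pauwels (2019) for polynomial ones]. The exact asymptotics of $\mathbb E d_g(\hat S_n,S_f)$, for a smooth support and linear or quadratic decay, are the main theorem of Biau, Cadre and Pelletier (2008), cited below as BCP. Biau, Cadre, Mason and Pelletier (2009) later obtained a central limit theorem for $g\equiv1$. We know of no proof of the theorem of BCP other than the original one.

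That proof truncates the error integral at an auxiliary level $f=\varepsilon_n$ and relies on three lemmas:

- an expansion of the mass of a ball, uniform up to the boundary (Lemma A.1);
- estimates locating the level set $\{f=\varepsilon_n\}$ along each normal (Lemma A.2);
- a second-order logarithmic expansion with uniform remainder (Lemma A.3).

The purpose of this note is to show that neither the truncation level nor the uniform expansions are needed. The error comes from a layer whose width $h$, of order $(nr_n^d)^{-1/k}$, is much larger than $r_n$. Hence, for *fixed* $u>0$, the ball around a point at depth $hu$ eventually misses the boundary, and the limiting probability that this point is uncovered can be read off directly. To integrate this limit we only need a crude upper bound, which follows from the triangle inequality for the distance to the boundary. The same bound takes care of the balls that cross the boundary and of the deep interior.

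We keep from BCP the use of Fubini's theorem, the bound on the part of $\hat S_n$ outside $S_f$, the rescaled normal coordinates, and the Taylor estimate on an interior ball. Bounding $f$ below by a power of the distance to the boundary is also a familiar device [see, e.g., Assumption 3.5 in Vu, Bachoc and Pauwels (2019)]. Our contribution is to use that bound as the dominating function, in place of the uniform analysis. Beyond calculus and integration theory, we quote only the tubular neighborhood theorem, which BCP use too.

Section 2 sets the notation. Section 3 proves the theorem, and then extends BCP's result on the sharpness of the radius condition from balls to smooth supports. Section 4 applies the same proof to weights that vanish at the boundary. The Appendix recalls the standard facts on normal coordinates.

## 2 Notation

We write $\lambda$ for Lebesgue measure, $\omega_d$ for the volume of the unit ball, $\mathring S_f$ for the interior of $S_f$, and $t_+=\max(t,0)$. The letter $C$ stands for finite constants that do not depend on $n$. The following conditions are always in force.

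**Basic Assumptions**

- (a) $f$ is continuous on $\mathbb R^d$ and of class $\mathcal C^2$ on $\mathring S_f$, and $S_f$ is compact.
- (b) $g$ is nonnegative, bounded and continuous on $\mathbb R^d$.

The *depth* of a point $x\in\mathbb R^d$ is
$$\delta(x)=\operatorname{dist}(x,S_f^c).$$
This function is 1-Lipschitz, is positive exactly on $\mathring S_f$, and equals $\operatorname{dist}(x,\partial S_f)$ on $S_f$.

When $\partial S_f$ is a smooth hypersurface, $v_\sigma$ denotes its surface measure, which is finite, and $e_p$ its inward unit normal at $p$. For every small enough $\rho>0$, we have *normal coordinates* with the following properties (see the Appendix).

- The points within distance $\rho$ of $\partial S_f$ are written uniquely as $x=p+ue_p$, with $p\in\partial S_f$ and $|u|\le\rho$.
- Such a point is at distance $|u|$ from $\partial S_f$, and lies in $S_f$ if and only if $u\ge0$.
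- For a continuous positive function $\Theta$ on $\partial S_f\times[-\rho,\rho]$,
$$dx=\Theta(p,u)\,du\,dv_\sigma(p),\qquad \Theta(p,0)=1. \tag{2.1}$$

When $d=1$, a smooth boundary means a finite one, $v_\sigma$ is the counting measure and $\Theta\equiv1$. Finally, $D^k_{e_p}f(p+ue_p)$ is the $k$th derivative of $u\mapsto f(p+ue_p)$, taken from the right at $u=0$.

## 3 The general case

### 3.1 Convergence

The hypotheses on $f$ involve a parameter $k\in\{1,2\}$.

**Assumption 1**

- (a) $\partial S_f$ is a smooth hypersurface of $\mathbb R^d$.
- (b) $f$ has no zero in $\mathring S_f$.

**Assumption 2**

- (a) $f\in\mathcal C^{k-1}(\mathbb R^d)$.
- (b) For some $\varepsilon,\alpha>0$ and every $p\in\partial S_f$, the function $u\mapsto f(p+ue_p)$ is $\mathcal C^k$ on $[0,\varepsilon]$, with $k$th derivative at least $\alpha$.
- (c) The Hessian of $f$ is bounded on $\mathring S_f$.

**Remark 3.1** In the numbering of BCP, these five conditions are, in order, 1(a), 1(c), 2(a), 2(b) together with 2(e), and 2(d). BCP also require that $\{f>0\}$ be connected, that the $k$th normal derivative be uniformly bounded above near the boundary, and that the supports of $f$ and $g$ meet. We use none of these three conditions, so the statement below contains their Theorem 3.1.

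**Theorem 3.1 (Biau, Cadre and Pelletier)** *Let Assumptions 1 and 2 hold with $k\in\{1,2\}$. If $nr_n^d\to\infty$ and $nr_n^{d+k}\to0$, then*
$$(nr_n^d)^{1/k}\,\mathbb E d_g(\hat S_n,S_f)\longrightarrow\Big(\frac\pi2\Big)^{(k-1)/2}\omega_d^{-1/k}\int_{\partial S_f}\frac{g(p)}{[D^k_{e_p}f(p)]^{1/k}}\,dv_\sigma(p).$$

**Proof** Write $r=r_n$ and $h=(n\omega_dr^d)^{-1/k}$. The conditions on the radius say that $h\to0$ and $r/h\to0$. Fix normal coordinates with $\rho\le\varepsilon$, and take $n$ so large that $r\le h\le\rho$. By independence,
$$q_n(x):=\mathbb P(x\notin\hat S_n)=\Big(1-\frac{m_n(x)}n\Big)^n,\qquad m_n(x):=n\int_{\mathcal B(x,r)}f .$$
Thus $m_n(x)$ is the average of $f/h^k$ over $\mathcal B(x,r)$.

*A bound.* At $p\in\partial S_f$ the density takes its minimum value $0$, so its gradient also vanishes there when $k=2$. For $0<u\le\rho$, Taylor's formula therefore gives some $\xi\in(0,u)$ with
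$$\frac{f(p+ue_p)}{u^k}=\frac{D^k_{e_p}f(p+\xi e_p)}{k!}. \tag{3.1}$$
Hence $f/\delta^k\ge\alpha/k!$ on $\{0<\delta\le\rho\}$. On the compact set $\{\delta\ge\rho\}$, this ratio is continuous and positive. So, for some $c>0$,
$$f\ge c\,\delta^k\quad\text{on }\mathbb R^d. \tag{3.2}$$
Every point of $\mathcal B(x,r)$ has depth at least $(\delta(x)-h)_+$. Since $q_n\le e^{-m_n}$, we get, for all $x$,
$$q_n(x)\le w\big(\delta(x)/h\big),\qquad w(u):=\exp\big(-c\,(u-1)_+^k\big). \tag{3.3}$$

*A limit.* Fix $p\in\partial S_f$ and $u>0$, and let $x=p+hue_p$. For large $n$ we have $\delta(x)=hu>r$, so $\mathcal B(x,r)\subset\mathring S_f$. Expand $f$ around $x$ on this ball. The linear term has average zero and the Hessian is bounded, so
$$m_n(x)=f(x)/h^k+O(r^2/h^k).$$
Here $r^2/h^k\le(r/h)^2\rho^{2-k}\to0$. By (3.1), $f(x)/h^k\to a(p)u^k$, where $a(p):=D^k_{e_p}f(p)/k!$. Therefore
$$q_n(p+hue_p)\longrightarrow e^{-a(p)u^k}. \tag{3.4}$$

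*Integration.* By Fubini's theorem,
$$\mathbb E d_g(\hat S_n,S_f)=\mathbb E\int_{\hat S_n\setminus S_f}g+\int_{\{\delta\ge\rho\}}q_n\,g+\int_{S_f\cap\{\delta<\rho\}}q_n\,g . \tag{3.5}$$
Almost surely all the $X_i$ lie in $S_f$, and then $\hat S_n\setminus S_f$ lies within distance $r$ of $\partial S_f$. So the first term is $O(r)=o(h)$ by (2.1). The second is at most $Cw(\rho/h)=o(h)$ by (3.3). Substituting $x=p+hue_p$ in the third gives
$$\frac1h\,\mathbb E d_g(\hat S_n,S_f)=\int_{\partial S_f}\int_0^{\rho/h}(q_n\,g)(p+hue_p)\,\Theta(p,hu)\,du\,dv_\sigma(p)+o(1).$$
By (3.3), the integrand is at most $Cw(u)$, which is integrable on $\partial S_f\times(0,\infty)$. By (3.4), it tends pointwise to $g(p)e^{-a(p)u^k}$. Dominated convergence yields
$$\frac1h\,\mathbb E d_g(\hat S_n,S_f)\longrightarrow\int_{\partial S_f}\int_0^\infty g(p)\,e^{-a(p)u^k}\,du\,dv_\sigma(p)=\Gamma\Big(1+\frac1k\Big)\int_{\partial S_f}\frac{g}{a^{1/k}}\,dv_\sigma .$$
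This is the claim, because $1/h=\omega_d^{1/k}(nr^d)^{1/k}$, and $\Gamma(1+1/k)\,(k!)^{1/k}$ equals $1$ for $k=1$ and $\sqrt{\pi/2}$ for $k=2$. $\square$

**Remark 3.2** The limit (3.4) is taken for one pair $(p,u)$ at a time. In particular, the proof does not require $p\mapsto a(p)$ to be continuous. This function is measurable, being a pointwise limit of continuous functions by (3.1).

### 3.2 Necessary condition on the radius

Theorem 3.2 of BCP shows that the rate above is lost for larger radii when $S_f$ is the unit ball. Their argument goes through two lemmas of spherical geometry. Replacing those lemmas by (3.2) gives the result for every smooth support.

**Theorem 3.2** *Let Assumptions 1 and 2 hold with $k\in\{1,2\}$. If $nr_n^{d+k}\to\infty$, then*
$$(nr_n^d)^{1/k}\,\mathbb E\lambda(\hat S_n\Delta S_f)\to\infty .$$

**Proof** We keep the notation $\rho,q_n,m_n$, and note that (3.2) does not involve the radius. Let $s=\min(r_n,\rho)$, so that $ns^{d+k}\to\infty$. The points $x=p-ue_p$ with $p\in\partial S_f$ and $0<u<s/4$ lie outside $S_f$. By (2.1), they fill a volume of at least $c's$, for some constant $c'>0$.

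For each such $x$, the ball $\mathcal B(x,r_n)$ contains $\mathcal B(p+\frac s2e_p,\frac s4)$, on which $\delta\ge s/4$. By (3.2),
$$m_n(x)\ge c\,\omega_d\,n(s/4)^{d+k}\to\infty .$$
Hence, for large $n$, $q_n\le1/2$ at all these points, and
$$(nr_n^d)^{1/k}\,\mathbb E\lambda(\hat S_n\Delta S_f)\ge\frac{c'}2\,(ns^{d+k})^{1/k}\to\infty.\qquad\square$$

## 4 The case $S_g\subset S_f$

If the support $S_g$ of $g$ is contained in $S_f$, then $g=0$ on $\partial S_f$ and the limit in Theorem 3.1 is zero. The same proof gives a finer result when $g$ decays like a power of the depth.

**Assumption 3** For some $\beta>0$ and $\varepsilon'>0$, the ratio $g(p+ue_p)/u^\beta$ is bounded on $\partial S_f\times(0,\varepsilon']$ and has a limit $b(p)$ as $u\downarrow0$, for every $p\in\partial S_f$.

**Theorem 4.1** *Let $S_g\subset S_f$, let Assumptions 1, 2 and 3 hold with $k\in\{1,2\}$, and put $\gamma=(\beta+1)/k$. If $nr_n^d\to\infty$ and $nr_n^{d+k}\to0$, then*
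$$(nr_n^d)^{\gamma}\,\mathbb E d_g(\hat S_n,S_f)\longrightarrow\frac{\Gamma(\gamma)}k\Big(\frac{k!}{\omega_d}\Big)^{\gamma}\int_{\partial S_f}\frac{b(p)}{[D^k_{e_p}f(p)]^{\gamma}}\,dv_\sigma(p).$$

**Proof** Take $\rho\le\min(\varepsilon,\varepsilon')$. In (3.5), the first term is now zero, and the second is at most $Cw(\rho/h)=o(h^{\beta+1})$. The third, divided by $h^{\beta+1}$, equals
$$\int_{\partial S_f}\int_0^{\rho/h}q_n(p+hue_p)\,\frac{g(p+hue_p)}{h^\beta}\,\Theta(p,hu)\,du\,dv_\sigma(p).$$
By (3.3) and (3.4), the integrand is at most $Cu^\beta w(u)$ and tends to $b(p)u^\beta e^{-a(p)u^k}$. The result follows from dominated convergence and the identity $\int_0^\infty u^\beta e^{-au^k}du=\Gamma(\gamma)/(ka^\gamma)$. $\square$

**Remark 4.1** Under the hypotheses of Theorem 4.1 in BCP, Taylor's formula gives Assumption 3 with $\beta=k$ and $b(p)=D^k_{e_p}g(p)/k!$. We thus recover that theorem, with its condition $nr_n^{d+k/(k+1)}\to0$ weakened to $nr_n^{d+k}\to0$. The exponential rates of their Theorem 4.2 are not treated here.

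## A Geometry

We recall how the normal coordinates of Section 2 follow from the tubular neighborhood theorem [Bredon (1993, p. 93)]. That theorem states that, for a compact smooth submanifold $M$ of $\mathbb R^d$ without boundary, there is $\eta>0$ such that $(p,v)\mapsto p+v$ is a diffeomorphism from
$$\{(p,v):p\in M,\ v\perp T_pM,\ \|v\|<\eta\}$$
onto $\{x:\operatorname{dist}(x,M)<\eta\}$. Take $M=\partial S_f$ and any $\rho\in(0,\eta)$.

*Distance.* Let $x=p+v$ be as above, and let $p'$ be a point of $M$ nearest to $x$. Then $x-p'$ is normal to $M$ at $p'$ and has norm at most $\|v\|$. Injectivity gives $p'=p$, so $\operatorname{dist}(x,M)=\|v\|$.

*Sides.* Over a small connected neighborhood of $p$ in $M$, the tube minus $M$ consists of two connected halves. Neither meets $\partial S_f$, so each lies in $\mathring S_f$ or in $S_f^c$. The point $p$ is in the closure of $S_f^c$ and in that of $\{f>0\}\subset\mathring S_f$, so there is one half of each kind. This defines the smooth inward normal $e_p$.

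*Volume.* Formula (2.1) is the change of variables $(p,u)\mapsto p+ue_p$, and $\Theta$ is its absolute Jacobian. At $u=0$, the differential is the isometry $(z,t)\mapsto z+te_p$ from $T_pM\times\mathbb R$ onto $\mathbb R^d$. Hence $\Theta(p,0)=1$.
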